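\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\du}{\overline{\delta}}

\title{Relative Information Loss in Generic and in Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Kubin expressed the relative information loss of a system through the information dimensions of the input given each output value, assuming that these dimensions exist. We remove this assumption for almost every linear perturbation of a locally Lipschitz system with $M$ outputs. Assuming only that quantized entropies are finite, we bound the lost information from both sides in terms of the input distribution alone. The bounds agree to first order unless, with positive probability, the lower local dimension of the input equals $M$ and the upper one exceeds $M$. In that case either bound can be the true value. For inputs with a density, we find all combinations of relative loss, output dimension, and mean Jacobian rank that systems of a given smoothness can produce. For such inputs the conjectured identity $l(X\to Y)=1-d(Y)/d(X)$ can fail for a smooth injective system, but it holds for Lipschitz systems whose Jacobian rank has locally bounded variation.
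\end{abstract}

\section{Introduction}\label{sec:intro}
When a deterministic system processes an analog input, the information it discards and the information it retains are often both infinite. It is then natural to ask which fraction is discarded. Geiger and Kubin~\cite{GK12} made this precise with the relative information loss $l(X\to Y)$. Their main theorem connects it to R\'enyi's information dimension~\cite{Renyi}: if $d(X)>0$ and $d(X|Y=y)$ exists for every $y$, then
\begin{equation}\label{eq:GK}
 l(X\to Y)=\frac{1}{d(X)}\int d(X|Y=y)\,dP_Y(y).
\end{equation}
They also conjectured that, under suitable conditions,
\begin{equation}\label{eq:conj}
 l(X\to Y)=1-\frac{d(Y)}{d(X)}.
\end{equation}

Existence for almost every $y$ suffices in~\eqref{eq:GK}~\cite[Prop.~3]{GK13}. Without it, Geiger and Koch~\cite[Lemma~2]{GKoch} give bounds by the averaged lower and upper conditional dimensions, which meet only if the hypothesis holds almost everywhere after all. Each of these results requires the conditional distributions to be known. Identity~\eqref{eq:conj} avoids them. For inputs with a density and $C^1$ maps of constant rank it follows from the rank theorem (cf.~\cite[Lemma~1]{Xiong}). It is asserted for all Lipschitz maps in~\cite[Prop.~4]{GK13}, but we will see that this assertion is incorrect.

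The closest earlier work lies in the slicing theory of Marstrand and Mattila~\cite[Ch.~10]{Mattila}. J\"arvenp\"a\"a and Mattila~\cite{JM} and J\"arvenp\"a\"a, J\"arvenp\"a\"a, and Llorente~\cite{JJL} found the lower and upper dimensions of typical slices of codimension $M$. They assume Hausdorff dimension greater than $M$ and, for the upper dimension, a finite energy of order greater than $M$. Such lower and upper limits do not determine the relative loss, which averages over the input \emph{before} the limit is taken. Our main result, Theorem~\ref{thm:main}, is an estimate at each resolution, and it needs no dimension or energy assumption. Let $X$ have positive and finite lower information dimension, and let $g_0\colon\R^N\to\R^M$ be locally Lipschitz. Outside one critical case, the theorem gives
\begin{equation}\label{eq:intro}
 l\bigl(X\to g_0(X)+AX\bigr)=\lim_{n\to\infty}\frac{1}{H(\hat X_n)}\,
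 \E\log^+\inf_{0<r\le 1/n}\frac{r^M}{P_X(B(X,r))}
\end{equation}
for almost every matrix $A$, where either side exists if and only if the other does. In the critical case we obtain two-sided bounds, and we show that each of them can be attained.

Section~\ref{sec:def} collects definitions and two elementary lemmas. Section~\ref{sec:generic} proves~\eqref{eq:intro} and derives from it a criterion for~\eqref{eq:conj}. Section~\ref{sec:density} replaces ``almost every system'' by individual systems when the input has a density. Section~\ref{sec:error} treats reconstruction, and the examples in Section~\ref{sec:examples} show why our hypotheses are needed.

\section{Definitions and Elementary Properties}\label{sec:def}
Let $X$ be a random variable (RV) in $\R^N$ with distribution $\mu=P_X$, and let $\hat X_n=\lfloor nX\rfloor/n$, elementwise. \emph{We assume throughout that $H(\hat X_1)<\infty$}; otherwise every $H(\hat X_n)$ is infinite. For an output $Y$ we write $\nu=P_Y$ and $\mu_y=P_{X|Y=y}$. The ball $B(x,r)$ is closed, logarithms are binary, $\log^+t=\max\{\log t,0\}$, and $1/\infty=0$.

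\begin{definition}[\cite{GK12,Renyi}]
The relative information loss and the information dimension are
\begin{equation}
 l(X\to Y)=\lim_{n\to\infty}\frac{H(\hat X_n|Y)}{H(\hat X_n)},\qquad
 d(X)=\lim_{n\to\infty}\frac{H(\hat X_n)}{\log n},
\end{equation}
when the limits exist. The lower and upper limits of the second quotient are $\underline d(X)$ and $\overline d(X)$. The local dimensions $\dl(x)$ and $\du(x)$ are the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$.
\end{definition}

If $X$ has a density, then $d(X)=N$~\cite{Renyi}. Each cell of a uniform quantizer meets a bounded number of cells of any other one of comparable step size. Hence
\begin{equation}\label{eq:compare}
 H(\hat X_n|Y)=H(\hat X_{n'}|Y)+O(1)\quad\text{if $n/n'$ and $n'/n$ are bounded.}
\end{equation}
The next two lemmas are of a standard type (for the second, cf.~\cite{ST}). We prove them in the form we need.

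\begin{lem}\label{lem:balls}
Let $S$ be any RV and put $\imath_n=-\log P_{X|S}(B(X,1/n))$. Then
\begin{enumerate}
\item[(a)] $\E\,\imath_n=H(\hat X_n|S)+O(1)$;
\item[(b)] $\sup_{n\ge2}\imath_n/\log n$ is integrable;
\item[(c)] $\limsup_n\imath_n/\log n\le N$ almost surely.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Define $\jmath_n$ like $\imath_n$, with the quantization cell of $X$ in place of the ball, so that $\E\,\jmath_n=H(\hat X_n|S)$. The ball contains the cell of $X$ of side $1/(Nn)$, and it is covered by $3^N$ neighboring cells of side $1/n$. Thus $\imath_n\le\jmath_{Nn}$ and $\E\,2^{\jmath_n-\imath_n}\le3^N$. Now (a) follows from~\eqref{eq:compare} and Jensen's inequality.

A unit cell consists of $(Nn)^N$ cells of side $1/(Nn)$, so $\xi_n=\jmath_{Nn}-\jmath_1-N\log(Nn)$ satisfies $\E\,2^{\xi_n}\le1$. Therefore $\Pr(\xi_{2^j}>tj)\le2^{-tj}$ for $t>0$. Summing over $j\ge1$ shows that $\sup_j\xi_{2^j}^+/j$ is integrable and that $\limsup_j\xi_{2^j}/j\le0$ almost surely. Since $0\le\imath_n\le\jmath_1+N\log(Nn)+\xi_n$ and $\imath_n$ is nondecreasing in $n$, we obtain (b) and (c).
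\end{IEEEproof}

\begin{lem}\label{lem:mix}
If $T$ takes values in $\mathbb N$, then
\begin{equation}
 \sum_tP_T(t)\,\underline d(X|T=t)\le\underline d(X)\le\overline d(X)\le\sum_tP_T(t)\,\overline d(X|T=t).
\end{equation}
This remains true if, for a fixed $s\ge1$, some components are quantized with step $1/\lceil n^s\rceil$ instead of $1/n$.
\end{lem}
\begin{IEEEproof}
Conditioning on $\min\{T,K\}$ changes the quantized entropy by at most $\log K$. The event $T\ge K$ contributes between $0$ and $H(\hat X_1)+\Pr(T\ge K)N\log\lceil n^s\rceil$ to the conditional entropy. Divide by $\log n$, let $n\to\infty$, and then let $K\to\infty$.
\end{IEEEproof}

\section{Relative Information Loss for Almost Every System}\label{sec:generic}
We use the usual transversality condition of projection theory.

\begin{definition}
Let $g_a\colon\R^N\to\R^M$, $M\ge1$, be locally Lipschitz maps, jointly measurable in $(a,x)$, where $a$ ranges over a probability space with measure $\pi$. The family is \emph{transversal} if there is a constant $c$ such that
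\begin{equation}\label{eq:trans}
 \pi\{a:|g_a(x)-g_a(x')|\le\epsilon\}\le c\,\epsilon^M|x-x'|^{-M}\quad\text{for all $x\ne x'$ and $\epsilon>0$.}
\end{equation}
\end{definition}

The main example is $g_A(x)=g_0(x)+Ax$, with $g_0$ locally Lipschitz and $A$ a standard Gaussian matrix. Here~\eqref{eq:trans} holds because the density of $A(x-x')$ is at most $|x-x'|^{-M}$, and ``almost every'' refers to Lebesgue measure on matrices. For the rest of this section we fix a transversal family and, unless stated otherwise, let $Y=g_a(X)$.

The input enters through the quantities
\begin{equation}
 \theta(x,r)=\frac{\mu(B(x,r))}{r^M},\qquad
 m_n(x)=\sup_{0<r\le1/n}\theta(x,r),\qquad
 v_n(x)=\int_{B(x,1/n)}\frac{d\mu(x')}{|x-x'|^M}.
\end{equation}
Both $m_n$ and $v_n$ may be infinite. They are nonincreasing in $n$, and
\begin{equation}\label{eq:order}
 \mu(B(x,1/n))\le m_n(x)\le v_n(x).
\end{equation}

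We recall the differentiation theorem~\cite[Ch.~2]{Mattila}. For a Radon measure $\lambda$ on $\R^M$, the ratio $\lambda(B(y,\epsilon))/\nu(B(y,\epsilon))$ converges, for $\nu$-a.e.\ $y$, to the finite density of the $\nu$-absolutely continuous part of $\lambda$. Taking Lebesgue measure for $\lambda$ shows that
\begin{equation}
 D(y)=\lim_{\epsilon\to0}\epsilon^{-M}\nu(B(y,\epsilon))\in(0,\infty]
\end{equation}
exists $\nu$-a.e., and that it is infinite a.e.\ on the singular part of $\nu$.

We first estimate the posterior probability $q_n(x)=\mu_{g_a(x)}(B(x,1/n))$ of a small ball around the true input.

\begin{prop}\label{prop:point}
For almost every $a$, the following holds for $\mu$-a.e.\ $x$. If $D(g_a(x))=\infty$, then $\mu_{g_a(x)}$ is the point mass at $x$. In every case, for all sufficiently large $n=2^j$,
\begin{equation}\label{eq:point}
 q_{2n}(x)\le j^3v_n(x)\qquad\text{and}\qquad q_n(x)\ge j^{-3}\min\{1,m_{2n}(x)\}.
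\end{equation}
\end{prop}
\begin{IEEEproof}
\emph{Step 1: point masses and the upper bound.} For an open set $O\subseteq\R^N$ put
\begin{equation}
 \Lambda_a(x,O)=\liminf_{i\to\infty}\;i^M\mu\{x'\in O:|g_a(x')-g_a(x)|\le1/i\}.
\end{equation}
Fix $a$, and apply the differentiation theorem to $\lambda=\mu(U\cap g_a^{-1}(\cdot))$, whose density with respect to $\nu$ is $\mu_y(U)$. Do this for the countably many finite unions $U$ of rational open boxes. These exhaust every open set. Thus, for $\mu$-a.e.\ $x$ and $y=g_a(x)$,
\begin{equation}\label{eq:DL}
 D(y)\,\mu_y(O)\le\Lambda_a(x,O)\quad\text{for all open $O$,}
\end{equation}
with the convention $\infty\cdot0=0$.

Now fix $x$ in the support of $\mu$. Fatou's lemma and~\eqref{eq:trans} give
\begin{equation}
 \int\Lambda_a(x,O)\,d\pi(a)\le c\int_O|x-x'|^{-M}\,d\mu(x').
\end{equation}
Consequently, for almost every $a$,
\begin{align}
 \Lambda_a(x,\{x':|x'-x|>1/i\})&<\infty&&\text{for all $i\in\mathbb N$},\label{eq:far}\\
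 \Lambda_a(x,\{x':|x'-x|<1/n\})&\le j^2v_n(x)&&\text{for all large $n=2^j$},\label{eq:near}
\end{align}
where~\eqref{eq:near} follows from Markov's inequality and the Borel--Cantelli lemma. Both conditions are jointly measurable in $(a,x)$. By Fubini's theorem, for almost every $a$ they hold for $\mu$-a.e.\ $x$. Fix such an $a$ and write $g=g_a$.

If $D(y)=\infty$, then~\eqref{eq:DL} and~\eqref{eq:far} force $\mu_y(\R^N\setminus\{x\})=0$. In every case,~\eqref{eq:DL} and~\eqref{eq:near} give $\min\{D(y),1\}\,q_{2n}(x)\le j^2v_n(x)$. Since $D(y)>0$, the first inequality in~\eqref{eq:point} follows.

\emph{Step 2: the lower bound.} If $D(g(x))=\infty$, then $q_n(x)=1$ by Step~1. Otherwise $x$ belongs, for some integer $K$, to
\begin{equation}
 G=\{x:|x|\le K,\ \nu(B(g(x),r))\le Kr^M\text{ for all }r>0\}.
\end{equation}
Fix $K$, and let $L$ be a Lipschitz constant of $g$ on $B(0,K+1)$. Consider $B=B(x,r)$ with $x\in G$ and $r\le1/(2n)$. Every $x'\in B$ satisfies $q_n(x')\ge\mu_{g(x')}(B)$, so
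\begin{equation}\label{eq:oneball}
 \int_B\frac{d\mu}{q_n}\le\int_B\frac{d\mu(x')}{\mu_{g(x')}(B)}
 =\nu\{y:\mu_y(B)>0\}\le\nu(g(B))\le KL^Mr^M.
\end{equation}
Each point of $G_i=G\cap\{m_{2n}>2^{-i}\}$ is the center of such a ball with $r^M<2^i\mu(B)$. By the Besicovitch covering theorem~\cite[Thm.~2.7]{Mattila}, countably many of these balls cover $G_i$ with overlap bounded by a constant $c_N$. Summing~\eqref{eq:oneball} over them gives
\begin{equation}
 \int_{G_i}\frac{2^{-i}}{q_n}\,d\mu\le c_NKL^M.
\end{equation}
If $x\in G$ and $m_{2n}(x)>n^{-N-1}$, then the least $i\ge1$ with $x\in G_i$ satisfies $i\le(N+1)j$ and $\min\{1,m_{2n}(x)\}\le2^{1-i}$. Hence
\begin{equation}
 \int_{G\cap\{m_{2n}>n^{-N-1}\}}\frac{\min\{1,m_{2n}\}}{q_n}\,d\mu\le2c_NKL^M(N+1)j.
\end{equation}
Within this domain, the integrand exceeds $j^3$ on a set of measure $O(j^{-2})$. By~\eqref{eq:order} and Lemma~\ref{lem:balls}(c), almost every $x$ satisfies $m_{2n}(x)>n^{-N-1}$ for all large $n$. The Borel--Cantelli lemma now gives the second inequality in~\eqref{eq:point}.
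\end{IEEEproof}

The averaging in Step~1 is the classical potential-theoretic method~\cite[Chs.~9--10]{Mattila}. The statement on point masses is close to results on almost sure injectivity in~\cite{BGS,Tasso}, and we use it only as a tool. Step~2 treats all radii below $1/(2n)$ at once, at a cost that depends only on $n$. This is why no energy assumption is needed.

Call $X$ \emph{critical} if $\Pr\bigl(\dl(X)=M<\du(X)\bigr)>0$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $X$ be any RV in $\R^N$ with $H(\hat X_1)<\infty$, and let $(g_a)$ be transversal. For almost every $a$, the output $Y=g_a(X)$ has the following properties.
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\begin{equation}\label{eq:bounds}
 \E\log^+\frac1{v_n(X)}-o(\log n)\le H(\hat X_n|Y)\le\E\log^+\frac1{m_n(X)}+o(\log n).
\end{equation}
\item[(ii)] If $X$ is not critical, the two expectations differ by $o(\log n)$. If in addition $\underline d(X)>0$, then
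\begin{equation}\label{eq:main}
 l(X\to Y)=\lim_{n\to\infty}\frac{\E\log^+(1/m_n(X))}{H(\hat X_n)},
\end{equation}
where either side exists if and only if the other does.
\item[(iii)] For $\nu$-a.e.\ $y$, part (i) and the first assertion of (ii) remain true when the entropy and the expectations are conditioned on $Y=y$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $\imath_n=-\log q_n(X)$. By Proposition~\ref{prop:point}, almost surely and for all large $n=2^j$,
\begin{equation}\label{eq:two}
 \imath_{2n}\ge\log^+\frac1{v_n(X)}-3\log j,\qquad
 \imath_n\le\log^+\frac1{m_{2n}(X)}+3\log j.
\end{equation}
By~\eqref{eq:order} and Lemma~\ref{lem:balls}(b), used with $S=Y$ and with constant $S$, all terms divided by $\log n$ are dominated by one integrable RV. So both inequalities hold in expectation up to $o(\log n)$. Moreover, $\E\,\imath_n=H(\hat X_n|Y)+O(1)$ by Lemma~\ref{lem:balls}(a). For general $n$, use the first inequality at a power of two in $[n,2n)$ and the second at a power of two in $(n/4,n/2]$. The monotonicity of $v_n$ and $m_n$, together with~\eqref{eq:compare}, gives (i).

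For (ii), by dominated convergence it suffices to show that
\begin{equation}\label{eq:gap}
 \log^+\frac1{m_n(x)}-\log^+\frac1{v_n(x)}=o(\log n)
\end{equation}
for $\mu$-a.e.\ $x$. Since $X$ is not critical, three cases cover almost every $x$. If $\dl(x)<M$, then $m_n(x)=v_n(x)=\infty$. If $\du(x)\le M$, then both terms are at most $\log^+(1/\theta(x,1/n))=o(\log n)$. If $\dl(x)>M$, then $x$ is not an atom, and $\theta(x,r)\le r^\epsilon$ for some $\epsilon>0$ and all small $r$. A decomposition into annuli gives
\begin{equation}
 v_n(x)\le2^M\sum_{i\ge0}\theta(x,2^{-i}/n).
\end{equation}
Each summand is at most $m_n(x)$. Those with $i>\epsilon^{-1}(N+1)\log n$ add up to $O(n^{-N-1})$, which is $O(m_n(x))$ by Lemma~\ref{lem:balls}(c). Thus $v_n(x)=O(m_n(x)\log n)$, and~\eqref{eq:gap} follows. If $\underline d(X)>0$, an error $o(\log n)$ is also $o(H(\hat X_n))$, which gives~\eqref{eq:main}.

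Finally, for $\nu$-a.e.\ $y$ we have $H(\hat X_1|Y=y)<\infty$, the dominating RV is $\mu_y$-integrable, and~\eqref{eq:two} holds $\mu_y$-a.e. If $X$ is not critical, so does~\eqref{eq:gap}. The same argument under $\mu_y$ proves (iii).
\end{IEEEproof}

The quantity $\log(1/\theta(x,r))$ is the information in $x$ at resolution $r$, minus the $M\log(1/r)$ bits that the output can carry at that resolution. By~\eqref{eq:main}, the information lost at resolution $1/n$ is the smallest such excess over all \emph{finer} resolutions.

An arbitrary, possibly stochastic, observation may be added to the output.

\begin{cor}\label{cor:side}
Let $S$ be any RV, and compute $m_n$, $v_n$, $\dl$, and $\du$ from $P_{X|S}$ instead of $\mu$. Then parts (i) and (ii) of Theorem~\ref{thm:main} hold for $Y=(S,g_a(X))$.
\end{cor}
\begin{IEEEproof}
Conditions~\eqref{eq:far} and~\eqref{eq:near} are jointly measurable in $a$, $x$, and the value of $S$. So, for almost every $a$, Proposition~\ref{prop:point} holds for almost every conditional distribution $P_{X|S}$. The proof of Theorem~\ref{thm:main} then applies, because Lemma~\ref{lem:balls} allows conditioning.
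\end{IEEEproof}

The theorem of Geiger and Kubin corresponds to the degenerate case $M=0$ of this corollary. Then $Y=S$ and $m_n(x)=v_n(x)=P_{X|S}(B(x,1/n))$, the estimate reduces to Lemma~\ref{lem:balls}(a), and~\eqref{eq:GK} follows by dominated convergence.

To examine~\eqref{eq:conj} we also need the output entropy. It depends on the \emph{coarser} resolutions, through $\tilde m_n(x)=\sup_{1/n\le r\le1}\theta(x,r)$. The next statement is an entropy version of the dimension profiles of Falconer and Howroyd~\cite{FH}.

\begin{prop}\label{prop:out}
For almost every $a$ with $H(\hat Y_1)<\infty$,
\begin{equation}
 H(\hat Y_n)=M\log n-\E\log\tilde m_n(X)+o(\log n).
\end{equation}
\end{prop}
\begin{IEEEproof}
By~\eqref{eq:compare} and $\tilde m_n\le\tilde m_{2n}\le2^M\tilde m_n$, we may take $n=2^j$. Put $p_n(x)=\nu(B(g_a(x),1/n))$. For $x$ in the support of $\mu$, condition~\eqref{eq:trans} and a decomposition into annuli give
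\begin{equation}
 \int n^Mp_n(x)\,d\pi\le(c+1)\int\min\{n^M,|x-x'|^{-M}\}\,d\mu(x')=O\bigl(1+j\,\tilde m_n(x)\bigr).
\end{equation}
Note that $\tilde m_n(x)\ge\theta(x,1)>0$. By Markov's inequality, Borel--Cantelli, and Fubini, $n^Mp_n(x)\le j^3\tilde m_n(x)$ for all large $j$, for almost every $a$ and $x$.

Conversely, fix $a$ and an integer $K$. Let $Q\subseteq[-K,K)^N$ be a dyadic cube of side $r=2^{-i}$ with $0\le i\le j$. The set $g_a(Q)$ is covered by $O((nr)^M)$ cubes of diameter at most $1/n$. The preimage of each contributes at most $1$ to $\int_Qd\mu/p_n$. On $Q$ we have $\theta(x,r)\le r^{-M}\mu(3Q)$, where $3Q$ is the concentric cube of side $3r$. Also, $\tilde m_n(x)\le2^M\sum_{i=0}^j\theta(x,2^{-i})$. Summing over $Q$ and $i$ yields
\begin{equation}
 \int_{[-K,K)^N}\frac{\tilde m_n}{n^Mp_n}\,d\mu=O(j).
\end{equation}
Hence $\tilde m_n(x)\le j^3n^Mp_n(x)$ for $\mu$-a.e.\ $x$ and all large $j$. Since $\mu(B(x,1/n))\le n^{-M}\tilde m_n(x)\le1$, the claim follows by dominated convergence and Lemma~\ref{lem:balls}, applied to $X$ and to $Y$.
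\end{IEEEproof}

\begin{cor}\label{cor:iff}
Let $X$ be noncritical with $d(X)>0$. For almost every $a$ such that $d(Y)$ exists and is finite,~\eqref{eq:conj} holds if and only if
\begin{equation}\label{eq:iff}
 \E\log\frac{\tilde m_n(X)\min\{1,m_n(X)\}}{\theta(X,1/n)}=o(\log n).
\end{equation}
\end{cor}
\begin{IEEEproof}
By Lemma~\ref{lem:balls}(a), Theorem~\ref{thm:main}, and Proposition~\ref{prop:out}, the left-hand side equals $H(\hat X_n)-H(\hat Y_n)-H(\hat X_n|Y)+o(\log n)$.
\end{IEEEproof}

Condition~\eqref{eq:iff} holds, for instance, if $\dl(X)=\du(X)=\delta$ almost surely. Then $d(Y)=\E\min\{\delta,M\}$ and $l(X\to Y)=\E(\delta-M)^+/\E\,\delta$, in agreement with the known projection and slicing theorems~\cite{HK,JM,JJL}.

\section{Relative Information Loss for Inputs with a Density}\label{sec:density}
We now consider one fixed system $Y=g(X)$. In this section $X$ has a density, $g\colon\R^N\to\R^M$ is locally Lipschitz, and both $H(\hat X_1)$ and $H(\hat Y_1)$ are finite. The Jacobian matrix $Dg$ exists a.e., and we put
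\begin{equation}
 R=\rank Dg(X),\qquad\rho=\E R.
\end{equation}
For real $s\ge1$, call $g$ \emph{$s$-smooth} if its derivatives of order $\lceil s\rceil-1$ exist and are locally H\"older continuous with exponent $s+1-\lceil s\rceil$. Thus $1$-smooth means locally Lipschitz.

A Lipschitz map from $\R^N$ to itself is bi-Lipschitz on each of countably many Borel sets that cover the points where its derivative is invertible~\cite[3.2.2]{Federer}. Up to a null set, we can therefore partition $\R^N$ into countably many bounded Borel sets $E$, called \emph{charts}, with the following properties. The rank of $Dg$ has a constant value $k$ on $E$. There are a vector $u$ of $k$ components of $g$ and a splitting $x=(z,w)\in\R^k\times\R^{N-k}$ of the coordinates such that, on $E$,
\begin{equation}\label{eq:chart}
 \Delta=\det(\partial u/\partial z)\ne0\qquad\text{and}\qquad\Phi(x)=(u(x),w)\text{ is bi-Lipschitz.}
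\end{equation}
For $k=0$ we set $\Delta=1$.

\begin{thm}\label{thm:region}
Under the assumptions of this section, let $g$ be $s$-smooth. Then $\underline d(Y)\ge\rho$ and
\begin{equation}\label{eq:joint}
 \limsup_{n\to\infty}\frac{H(\hat X_n|Y)+H(\hat Y_{\lceil n^s\rceil})}{\log n}\le N+(s-1)\rho.
\end{equation}
Hence, if $d(Y)$ and $l(X\to Y)$ exist,
\begin{equation}\label{eq:region}
 0\le\rho\le d(Y),\qquad0\le l(X\to Y)\le1-\frac{d(Y)}N-(s-1)\frac{d(Y)-\rho}N.
\end{equation}
Conversely, every triple $(\rho,d(Y),l)$ satisfying~\eqref{eq:region} is attained by an $s$-smooth $g\colon\R^N\to\R^N$ and an input with a bounded, compactly supported density.

If $g\in C^\infty$, then $d(Y)=\rho$. Within this class the relative loss can take any value in $[0,1-\rho/N]$, and it can fail to exist.
\end{thm}
\begin{IEEEproof}
\emph{The inequalities.} Let $E$ be a chart of positive probability. Given $X\in E$, the RV $\Phi(X)$ has a density, and so does $U=u(X)$. Thus $\underline d(Y|X\in E)\ge k$, and Lemma~\ref{lem:mix} gives $\underline d(Y)\ge\rho$.

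After subdividing the charts and removing null sets, we may assume that
\begin{equation}\label{eq:flat}
 |g(x)-g(x')|\le c_E\bigl(|u(x)-u(x')|+|x-x'|^s\bigr)\quad\text{for }x,x'\in E.
\end{equation}
For $s=1$ this is immediate. For $s>1$, the inverse function theorem lets us assume that $\Phi$ maps a neighborhood of $E$ diffeomorphically onto a box on which $h=g\circ\Phi^{-1}$ is $s$-smooth with uniform constants. Since $k$ components of $h(u,w)$ are $u$ itself, we have $\rank Dh=k+\rank\partial_wh$. So $\partial_wh=0$ on $\Phi(E)$. The gradient of a $C^1$ function vanishes a.e.\ on its zero set. By induction, all $w$-derivatives of $h$ of orders $1,\dots,\lceil s\rceil-1$ vanish a.e.\ on $\Phi(E)$. At such points Taylor's formula gives $|h(u,w')-h(u,w)|=O(|w'-w|^s)$. As $h$ is Lipschitz in $u$,~\eqref{eq:flat} follows.

Put $n'=\lceil n^s\rceil$. On $E$, the RV $\hat X_n$ takes $O(n^N)$ values. For each of them, $\hat U_{n'}$ takes $O((n'/n)^k)$ values. Given both, $\hat Y_{n'}$ takes $O(1)$ values by~\eqref{eq:flat}. Therefore
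\begin{equation}
 H(\hat X_n,\hat Y_{n'}|X\in E)\le(N+(s-1)k)\log n+O(1).
\end{equation}
Apply Lemma~\ref{lem:mix} to $(X,Y)$ and use $H(\hat X_n|Y)+H(\hat Y_{n'})\le H(\hat X_n,\hat Y_{n'})$. This proves~\eqref{eq:joint}, and hence~\eqref{eq:region}. With~\eqref{eq:compare} it also gives $s\,\overline d(Y)\le N+(s-1)\rho$. For $g\in C^\infty$, letting $s\to\infty$ shows that $d(Y)=\rho$.

\emph{The construction.} Start from $[0,1]$. In step $j\ge1$, remove an open interval of length $\epsilon_j=2^{-j}/(j(j+1))$ from the middle of each remaining interval. The resulting Cantor set $C$ has measure $1/2$. Its $2^j$ intervals of generation $j$ have lengths in $[2^{-j-1},2^{-j}]$ and mutual distances at least $\epsilon_j$. Let $V$ be uniform on $C$. The left/right choices $\omega_1,\omega_2,\ldots$ that locate $V$ are independent fair bits, and $(\omega_1,\dots,\omega_j)$ and $\hat V_{2^j}$ determine each other up to a bounded number of possibilities.

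Let $\alpha,\beta\ge0$ satisfy $s\alpha+\beta\le1$. Choose an infinite set $J=\{j_1<j_2<\cdots\}\subseteq\mathbb N$ of density $1-\beta$, and put
\begin{equation}
 e_i=\bigl\lceil\max\{i/\alpha,\,sj_i\}\bigr\rceil+\bigl\lceil\sqrt{j_i}\,\bigr\rceil\quad\text{if }\alpha>0,\qquad e_i=j_i^2\quad\text{if }\alpha=0.
\end{equation}
These integers increase strictly, and $i/e_i\to\alpha$. By mollification there are smooth functions $b_j$, supported in $[-1,2]$, that equal the bit $\omega_j$ near each interval of generation $j$ and whose derivatives of each order $r$ are $O(\epsilon_j^{-r})$. By interpolation their H\"older norms of order $s$ are $O(\epsilon_j^{-s})$. Since $\sum_i2^{-e_i}\epsilon_{j_i}^{-s}<\infty$, the function
\begin{equation}
 \varphi=\sum_i2^{-e_i}b_{j_i}
\end{equation}
is $s$-smooth, and it is $C^\infty$ if $\alpha=0$. The series converges in $C^1$, so $\varphi'=0$ on $C$. The binary expansion of $\varphi(V)=\sum_i2^{-e_i}\omega_{j_i}$ reveals exactly the bits indexed by $J$. Hence
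\begin{equation}\label{eq:bits}
 d(\varphi(V))=\alpha,\qquad H(\hat V_{2^j}|\varphi(V))=j-|J\cap[1,j]|+O(1)=\beta j+o(j).
\end{equation}

Modify $\varphi$ smoothly on $(2,\infty)$ so that it is the identity on $[3,4]$. Let the components of $X$ be independent, each uniform on $[3,4]$ with probability $\rho/N$ and uniform on $C$ otherwise. Let $g$ apply $\varphi$ to every component. The mean rank is then $\rho$. Entropies add over components, and revealing the mixture labels changes them by at most $N$ bits. Thus
\begin{equation}
 d(Y)=\rho+(N-\rho)\alpha,\qquad N\,l(X\to Y)=(N-\rho)\beta.
\end{equation}
These values exhaust~\eqref{eq:region}, and $\alpha=0$ gives the stated range for $C^\infty$ systems. Finally, if $e_i=j_i^2$ and $J$ has no density, the count of bits in~\eqref{eq:bits} shows that $l(V\to\varphi(V))$ does not exist.
\end{IEEEproof}

Setting $l=0$ in~\eqref{eq:region} gives the exponent $\rho+(N-\rho)/s$ of Federer's version of Sard's theorem~\cite[3.4.3]{Federer}, and~\eqref{eq:flat} is the usual flatness estimate behind such results. Theorem~\ref{thm:region} adds the exact trade-off with the loss. It also shows that ``almost every'' cannot be omitted from Theorem~\ref{thm:main}, and that even $C^\infty$ smoothness does not guarantee~\eqref{eq:conj}.

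Regularity of the \emph{rank} does guarantee it. Recall that a set $F$ has finite perimeter if the distributional gradient $D1_F$ of its indicator is a finite measure~\cite[Ch.~3]{AFP}.

\begin{thm}\label{thm:rank}
Under the assumptions of this section, suppose that for each $k$ the set $\{\rank Dg=k\}$ is covered, up to a $\mu$-null set, by countably many bounded sets of finite perimeter on which $\rank Dg\le k$ Lebesgue-a.e. Then $d(X|Y=y)=N-\E[R|Y=y]$ for $\nu$-a.e.\ $y$, and
\begin{equation}
 d(Y)=\rho,\qquad l(X\to Y)=1-\frac\rho N=1-\frac{d(Y)}{d(X)}.
\end{equation}
The covering condition holds whenever $\rank Dg$ agrees a.e.\ with a function that has locally bounded variation or is continuous a.e.
\end{thm}
\begin{IEEEproof}
Subdivide the charts so that each chart $E$ of rank $k$ lies in one of the covering sets for $k$. Let $k<N$. By Lemma~\ref{lem:ac} in the Appendix, for a.e.\ $y$ with $\mu_y(E)>0$, the coordinates $w$ have a density given $Y=y$ and $X\in E$. On $E\cap g^{-1}(y)$ the vector $u$ is constant, so $x\mapsto w$ is bi-Lipschitz there by~\eqref{eq:chart}. Hence $d(X|Y=y,X\in E)=N-k$. This also holds for $k=N$, when $E\cap g^{-1}(y)$ is a single point.

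Lemma~\ref{lem:mix}, applied to $\mu_y$, gives the value of $d(X|Y=y)$. By dominated convergence, $H(\hat X_n|Y)/\log n\to N-\rho$. Theorem~\ref{thm:region} with $s=1$ then gives $d(Y)=\rho$.

If the rank has locally bounded variation, the sets $\{\rank Dg\le k\}$ have locally finite perimeter by the coarea formula~\cite[Thm.~3.40]{AFP}, and we intersect them with balls. If the rank is continuous a.e., then it is a.e.\ constant on a ball around almost every point, and countably many such balls suffice.
\end{IEEEproof}

When the covering sets are open, the required structure of the level sets also follows from Jerrard and Pakzad~\cite[Prop.~3.1]{JP}, who use integral currents and allow $W^{1,k+1}$ maps. The argument in the Appendix applies to sets of finite perimeter, which may have empty interior.

\section{Relative Information Loss and the Probability of Error}\label{sec:error}
Let $P_e=\inf_f\Pr(X\ne f(Y))$. For inputs with a compactly supported density,~\cite[Thm.~3]{GK12} gives $P_e\ge l(X\to Y)$. For almost every system, the density can be dropped and the constant improved.

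\begin{cor}
Let $d(X)>0$, let $M<N$, and let $(g_a)$ be transversal. For almost every $a$ such that the relative loss of $Y=g_a(X)$ exists,
\begin{equation}
 P_e\ge\frac{d(X)}{N-M}\;l(X\to Y).
\end{equation}
\end{cor}
\begin{IEEEproof}
Let $\mathcal Z$ be the event $\mu_Y(\{X\})=0$. Every reconstruction is almost surely wrong on $\mathcal Z$, so $P_e\ge\Pr(\mathcal Z)$. Outside $\mathcal Z$, the sequence $-\log q_n(X)$ is bounded. On $\mathcal Z$, we combine~\eqref{eq:point} with $m_{2n}(X)\ge\theta(X,1/(2n))$ and Lemma~\ref{lem:balls}(c). This gives $\limsup(-\log q_n(X))/\log n\le N-M$ along powers of two. By Lemma~\ref{lem:balls}(a),(b) and the reverse Fatou lemma, $l(X\to Y)\,d(X)\le(N-M)\Pr(\mathcal Z)$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{A Smooth Injective System}
Let $C$ be the Cantor set from the proof of Theorem~\ref{thm:region}. Choose $g\in C^\infty(\R)$ whose derivative is bounded, nonnegative, and zero exactly on $C$. Such functions are classical (cf.~\cite[Ex.~3]{JP}). Let $X$ be uniform on $[0,1]$. Since $g$ is strictly increasing, $l(X\to Y)=0$. But Theorem~\ref{thm:region} gives $d(Y)=\rho=1/2$. So~\eqref{eq:conj} fails, contrary to~\cite[Prop.~4]{GK13}.

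It also fails, for the same reason, if the intervals removed in step $j$ have length $4^{-j^2}$. The indicator of an interval of length $t$ has fractional Sobolev seminorm $c_\sigma t^{1-\sigma}$ in $W^{\sigma,1}$, $0<\sigma<1$. Summing over the removed intervals shows that the rank now lies locally in every such space. Thus bounded variation in Theorem~\ref{thm:rank} cannot be replaced by $W^{\sigma,1}$ regularity for any $\sigma<1$.

\subsection{A Loss without Conditional Dimensions}
Let $J_0\subset\mathbb N$ have no density, let $J_1$ be its complement, and put $\kappa_t(j)=|J_t\cap[1,j]|$. Take independent fair bits $T,\omega_1,\omega_2,\ldots$ and, independently, $U_1,U_2$ uniform on $[0,1]$. Set
\begin{equation}
 X=\Bigl(U_1+10T,\ U_2,\ \sum_{j\in J_T}2^{-j}\omega_j\Bigr),\qquad Y=AX,\qquad A=(a_1,a_2,a_3).
\end{equation}
Then $\mu(B(X,2^{-j}))$ is within constant factors of $2^{-2j-\kappa_T(j)}$. So $d(X)=5/2$, the input is not critical for $M=1$, and $\log^+(1/m_{2^j}(X))=j+\kappa_T(j)+O(1)$. Theorem~\ref{thm:main} gives $l(X\to Y)=3/5$ for almost every $A$.

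If $|a_1|>|a_2|+|a_3|$, the output reveals $T$. For almost every such $A$, part (iii) of the theorem shows that $d(X|Y=y)$ fails to exist for almost every $y$. Hence~\eqref{eq:GK} does not apply.

\subsection{Full Dimension without Loss}
Information dimension can exceed Hausdorff dimension~\cite{BH}, and this affects the loss. Start with a uniform point of $[0,1]^N$. Independently for each $i\ge2$, with probability $1/i$, set all binary digits in positions $i!+1,\dots,(i+1)!$ to zero. Call the result $X$. Conditioning on the erasure pattern shows that $H(\hat X_{2^j})\ge Nj-o(j)$, so $d(X)=N$.

Almost surely, infinitely many blocks are erased. If block $i$ is erased, the dyadic cell of $X$ at depth $(i+1)!$ has probability at least $2^{-N\,i!}/i!$. Hence $\dl(X)=0$, and Theorem~\ref{thm:main} gives $l(X\to AX)=0$ for almost every $A\in\R^{M\times N}$, $1\le M\le N$. On the other hand, if $A$ has rank $M$, then $Y=AX$ satisfies $H(\hat X_n)\le H(\hat Y_n)+(N-M)\log n+O(1)$, so $d(Y)=M$. For this input,~\eqref{eq:conj} fails for almost every linear system.

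\subsection{Critical Inputs}
Let $N=2$ and $M=1$. For $J\subset\mathbb N$ put $\kappa(j)=|J\cap[1,j]|$. Define $X$ and $X'$ by independent base-$4$ digit pairs. At positions in $J$, both use the uniform distribution on $\{0,1,2,3\}^2$. At the other positions, the pairs of $X$ are uniform on $\{0,3\}^2$, and those of $X'$ are uniform on $\{0,1,2,3\}\times\{0\}$. For both inputs, a ball of radius $4^{-j}$ centered in the support has probability within constant factors of $4^{-j-\kappa(j)}$. So for both, $\log^+(1/m_{4^j})=2\kappa(j)+O(1)$.

By Besicovitch's projection theorem~\cite[Thm.~18.1]{Mattila}, almost every projection of the four-corner Cantor set has length zero. Hence the mean projected length of its $t$-th generation tends to zero as $t\to\infty$. We build $J$ in stages. In stage $i$, first put enough consecutive positions into $J$ that $\kappa(j)\ge(1-1/i)j$. Then leave out the next $t$ positions. The support of $X$ now lies in at most $16^j$ reduced copies of the $t$-th generation, and we choose $t$ so large that its mean projected length is below $1/i$. As a result, $AX$ is singular for almost every $A$. Proposition~\ref{prop:point} gives $H(\hat X_n|AX)=0$, so $X$ attains the lower bound in~\eqref{eq:bounds}.

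In contrast, $X'=(U,W)$ with $U$ uniform on $[0,1]$ and independent of $W$. For $Y'=a_1U+a_2W$ with $a_1\ne0$, comparing differential entropies gives $I(W;Y')\le\log(1+|a_2/a_1|)$. Thus
\begin{equation}
 H(\hat X'_{4^j}|Y')\ge H(\hat W_{4^j})-O(1)=2\kappa(j)-O(1),
\end{equation}
and $X'$ attains the upper bound. Since $\limsup\kappa(j)/j=1$, the two losses differ to first order. For critical inputs, therefore, ball probabilities known up to constant factors do not determine the loss.

\section{Conclusion}
For almost every member of a transversal family, the relative information loss of a noncritical input with positive and finite lower information dimension is given by an explicit functional of the input distribution. No conditional dimension has to exist. For critical inputs we obtained only two-sided bounds, each of which can be attained.

For inputs with a density and finite quantized entropies, smoothness confines the loss, the output dimension, and the mean rank exactly to the region~\eqref{eq:region}. The conjecture of Geiger and Kubin can fail for $C^\infty$ systems. It holds for locally Lipschitz systems whose rank has locally bounded variation.

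\appendix
The proof of the following lemma uses Malliavin's idea of deducing absolute continuity from an integration by parts~\cite{Malliavin}.

\begin{lem}\label{lem:ac}
Let $X$ have a density, let $g$ be locally Lipschitz, and let $Y=g(X)$. Let $F$ be a bounded set of finite perimeter and positive measure on which $\rank Dg\le k<N$ a.e. Let $u$ consist of $k$ components of $g$, split $x=(z,w)\in\R^k\times\R^{N-k}$, and put $\Delta=\det(\partial u/\partial z)$. Then, for $\nu$-a.e.\ $y$, the restriction of $\mu_y$ to $F\cap\{\Delta\ne0\}$ has an absolutely continuous image under $x\mapsto w$.
\end{lem}
\begin{IEEEproof}
First let $X$ be uniform on $F$. For $1\le j\le N-k$, define a locally bounded vector field $V_j$ by
\begin{equation}
 V_j\cdot\nabla b=\det\frac{\partial(u,b)}{\partial(z,w_j)}
\end{equation}
for scalar functions $b$. If $b=\eta(w)$, this equals $\Delta\,\partial_j\eta(w)$. If $b$ is a component of $g$, it vanishes a.e.\ on $F$ by the rank condition.

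Replacing $u$ by its mollifications gives smooth fields $V_j^\epsilon$. They are divergence free, because the rows of the cofactor matrix of a Jacobian are. They are uniformly bounded near $\overline F$ and converge a.e.\ to $V_j$. For a compactly supported Lipschitz function $b$, the Gauss--Green formula gives
\begin{equation}
 \Bigl|\int_FV_j\cdot\nabla b\,dx\Bigr|=\lim_{\epsilon\to0}\Bigl|\int_F\operatorname{div}(bV_j^\epsilon)\,dx\Bigr|\le c\int|b|\,d|D1_F|.
\end{equation}
Take $b=\phi(g)\psi$ with $\phi\in C_c^1(\R^M)$ and $\psi\in C_c^\infty(\R^N)$. Then $V_j\cdot\nabla b=\phi(g)\,V_j\cdot\nabla\psi$ a.e.\ on $F$. With $\Psi(y)=\int V_j\cdot\nabla\psi\,d\mu_y$ we obtain
\begin{equation}
 \Bigl|\int\phi\,\Psi\,d\nu\Bigr|\le\|\psi\|_\infty\int|\phi|\,d\tau,
\end{equation}
where the finite measure $\tau$ is a constant multiple of the image of $|D1_F|$ under $g$. Since $\phi$ is arbitrary, $|\Psi|\,\nu\le\|\psi\|_\infty\tau$ as measures. Let $\gamma(y)<\infty$ be the density of the $\nu$-absolutely continuous part of $\tau$. Using a countable $C^1$-dense set of test functions, we find that for $\nu$-a.e.\ $y$,
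\begin{equation}\label{eq:ibp}
 \Bigl|\int V_j\cdot\nabla\psi\,d\mu_y\Bigr|\le\gamma(y)\|\psi\|_\infty\quad\text{for all $j$ and all }\psi\in C_c^\infty(\R^N).
\end{equation}

Fix such a $y$, and insert $\psi=\chi(x)\eta(w)$ with test functions $\chi$ and $\eta$. The product rule gives
\begin{equation}
 \Bigl|\int\chi\,\Delta\,\partial_j\eta(w)\,d\mu_y\Bigr|\le\Bigl(\gamma(y)\|\chi\|_\infty+\int|V_j\cdot\nabla\chi|\,d\mu_y\Bigr)\|\eta\|_\infty.
\end{equation}
So the image of the signed measure $\chi\Delta\mu_y$ under $x\mapsto w$ has first derivatives that are finite measures. Its mollifications are then bounded in $W^{1,1}$, and by Rellich's theorem it is absolutely continuous. Test functions are dense in $L^1(|\Delta|\mu_y)$, and absolute continuity is preserved under limits in total variation. We may therefore take $\chi=\operatorname{sgn}\Delta$. Thus the image of $|\Delta|\mu_y$ is absolutely continuous, which proves the claim for the uniform input.

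Let $\nu_0$ be the output distribution of the uniform input. We have shown that the image of Lebesgue measure on $F\cap\{\Delta\ne0\}$ under $x\mapsto(g(x),w)$ is absolutely continuous with respect to $\nu_0\otimes dw$. For a general $X$ with a density, the image of the restriction of $\mu$ to this set is therefore of the form $f(y,w)\,d\nu_0(y)\,dw$. Its first marginal is at most $\nu$, so it is also absolutely continuous with respect to $\nu\otimes dw$. Disintegration over $y$ completes the proof.
\end{IEEEproof}

\begin{thebibliography}{18}
\bibitem{GK12} B.~C. Geiger and G.~Kubin, ``Relative information loss -- an introduction,'' arXiv:1203.6791, 2012.
\bibitem{Renyi} A.~R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp. 193--215, 1959.
\bibitem{GK13} B.~C. Geiger and G.~Kubin, ``Information measures for deterministic input-output systems,'' arXiv:1303.6409, 2013.
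\bibitem{GKoch} B.~C. Geiger and T.~Koch, ``On the information dimension of stochastic processes,'' arXiv:1702.00645, 2017.
\bibitem{Xiong} Y.~Xiong, W.~Zhao, F.~Liu, S.~Jin, and J.~Zhang, ``Exact degrees of freedom of spatially sparse MIMO channels without prior CSI,'' arXiv:2609.07926, 2026.
\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{JM} M.~J\"arvenp\"a\"a and P.~Mattila, ``Hausdorff and packing dimensions and sections of measures,'' \emph{Mathematika}, vol.~45, pp. 55--77, 1998.
\bibitem{JJL} E.~J\"arvenp\"a\"a, M.~J\"arvenp\"a\"a, and M.~Llorente, ``Local dimensions of sliced measures and stability of packing dimensions of sections of sets,'' \emph{Adv. Math.}, vol.~183, pp. 127--154, 2004.
\bibitem{ST} M.~\'Smieja and J.~Tabor, ``Entropy of the mixture of sources and entropy dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.
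\bibitem{BGS} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak, ``Regularity of almost-surely injective projections in Euclidean spaces,'' arXiv:2301.11918, 2023.
\bibitem{Tasso} E.~Tasso, ``A Besicovitch--Federer projection theorem for measures,'' preprint, 2025.
\bibitem{FH} K.~J. Falconer and J.~D. Howroyd, ``Packing dimensions of projections and dimension profiles,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~121, pp. 269--286, 1997.
\bibitem{HK} B.~R. Hunt and V.~Y. Kaloshin, ``How projections affect the dimension spectrum of fractal measures,'' \emph{Nonlinearity}, vol.~10, pp. 1031--1046, 1997.
\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{JP} R.~L. Jerrard and M.~R. Pakzad, ``Sobolev spaces of isometric immersions of arbitrary dimension and co-dimension,'' arXiv:1405.4765, 2014.
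\bibitem{BH} A.~Batakis and Y.~Heurteaux, ``On relations between entropy and Hausdorff dimension of measures,'' \emph{Asian J. Math.}, vol.~6, pp. 399--408, 2002.
\bibitem{Malliavin} P.~Malliavin, ``Stochastic calculus of variation and hypoelliptic operators,'' in \emph{Proc. Int. Symp. Stochastic Differential Equations (Kyoto, 1976)}. Wiley, 1978, pp. 195--263.
\end{thebibliography}

\end{document}
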